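\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Talagrand's inequality for every eigenvalue of a sum of
  independent positive semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Talagrand's inequality, in its Bernstein form, bounds the deviation
  of the largest eigenvalue of a sum of independent random matrices
  from its median. We prove that for positive semidefinite summands
  the same bound holds for every eigenvalue, up to a universal
  constant, with no dependence on the dimension, the index or the
  spectral gaps. For indefinite summands we prove the bound with one
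  additional term, which cannot be omitted. For $n$ i.i.d.\ vectors
  with bounded kurtosis and regularized leverage at most $\Lambda$,
  the relative fluctuation of a sample covariance eigenvalue is
  $O(n^{-1/2}+\Lambda n^{-1}\log n)$, once this quantity is small.
\end{abstract}

\section{Main result}
Let $X_1,\dots,X_n$ be independent real symmetric random $d\times d$
matrices, not necessarily centered. Let $S_0$ be a deterministic
symmetric matrix, and put
\[
  S=S_0+\sum_{k=1}^n X_k .
\]
The basic example is the scatter matrix, with $S_0=0$ and
$X_k=\xi_k\xi_k^\top$. Gittens and Tropp~\cite{GT} gave tail bounds
for the individual eigenvalues of such sums, and Zhu~\cite{Zhu}
sharpened the constants for Wishart matrices. These bounds carry
dimensional prefactors and, for covariance matrices, condition
numbers.

The largest eigenvalue is a supremum of sums of independent variables,
so Talagrand's inequality~\cite{Tal} controls its fluctuations without
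any such factor. An interior eigenvalue is a min-max of such sums. It
is neither convex nor concave, and Talagrand's inequality does not
apply to it. We show that it satisfies the same bound.

\medskip
\noindent\textbf{Notation:} Eigenvalues are ordered as
$\lambda_1\ge\dots\ge\lambda_d$. We write $|v|$ for the Euclidean
norm, $\|X\|$ for the operator norm and $\preceq$ for the semidefinite
order. The letter $K$ stands for a universal constant, which may
change from line to line, and $m_\ell$ is any median of
$\lambda_\ell(S)$. The summands enter through three parameters in
$[0,\infty]$,
\begin{gather*}
  \sigma^2=\E\sup_{|v|=1}\sum_{k}(v^\top X_kv)^2,\qquad
  \tau^4=\E\sup_{|v|=1}\sum_{k}|X_kv|^4,\\
  R=\inf\Big\{t>0:\ \E\exp\big(\max_k\|X_k\|/t\big)\le2\Big\}.
\end{gather*}
If $\|X_k\|\le b$ for all $k$, then $R\le 2b$.

\begin{thm}\label{thm:1}
  Suppose that the $X_k$ are all positive semidefinite, or all
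  diagonal. Then for every $\ell\in\{1,\dots,d\}$ and $\theta\ge1$,
  \begin{align}
    \Var\lambda_\ell(S)&\le K\sigma^2,\label{eq:var}\\
    \Pr\Big\{|\lambda_\ell(S)-m_\ell|>
    K\big(\sigma\sqrt\theta+R\theta\big)\Big\}&\le e^{-\theta}.
    \label{eq:tail}
  \end{align}
  For arbitrary symmetric $X_k$,
  \begin{align}
    \Var\lambda_\ell(S)&\le K(\sigma^2+\tau^2),\label{eq:var2}\\
    \Pr\Big\{|\lambda_\ell(S)-m_\ell|>
    K\big(\sigma\sqrt\theta+\tau\theta^{1/4}+R\theta\big)\Big\}
    &\le e^{-\theta}.\label{eq:tail2}
  \end{align}
\end{thm}

\begin{remark}
  For $\ell=1$, Eq.~\eqref{eq:tail} is the Bernstein form of
  Talagrand's inequality~\cite{Tal}, extended to unbounded summands as
  by Adamczak~\cite{Ada}. The diagonal case says that this inequality
  holds for every order statistic of an empirical process indexed by a
  finite class. For a noncommutative example, let $S$ be the Laplacian
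  of a random graph with independent edges of arbitrary
  probabilities. Since $(v_i-v_j)^4\le8(v_i^4+v_j^4)$, every
  eigenvalue of $S$ has variance at most $K$ times the expected
  maximum degree.
\end{remark}

\begin{remark}
  The earlier general methods that we know of lose a factor in the
  interior of the spectrum. Writing $\lambda_\ell$ as a difference of
  two partial sums of eigenvalues multiplies Talagrand's bound by
  $\ell$. For matrices with independent bounded entries, Alon,
  Krivelevich and Vu~\cite{AKV} have this factor $\ell$, and
  Meckes~\cite{Mec} reduces it to $\sqrt\ell$. The bounded difference
  inequality, used for Gram matrices in~\cite{SWCK}, is uniform in
  $\ell$ but has $b\sqrt n$ in place of $\sigma$. The sharp matrix
  concentration results of~\cite{BvH,Tro26} concern the spectrum as a
  set, spectral averages or extreme eigenvalues, and their tail bounds
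  depend on $d$. For Gaussian $\xi_k$ the lack of convexity is
  harmless, because Gaussian concentration applies to all Lipschitz
  functions. Local laws~\cite{KY,MM} give much finer information than
  Theorem~\ref{thm:1}, under assumptions on the distribution and on
  the population spectrum.
\end{remark}

\begin{remark}
  The term with $\tau$ is needed, as we see by realizing a classical
  example~\cite{LT} as an eigenvalue. Let $n$ be even, let $x$ be
  uniform on $\{\pm1\}^n$, and let
  $\mathcal Y=\{y\in\{\pm1\}^n:\sum_ky_k\le0\}$. Take
  \[
    S=\bigoplus_{y\in\mathcal Y}
    \begin{pmatrix}0&(x-y)^\top\\x-y&0\end{pmatrix},\qquad
    X_k=x_k\bigoplus_{y\in\mathcal Y}(e_0e_k^\top+e_ke_0^\top).
  \]
  For a unit vector $v$, let $v_k$ collect the $k$-th coordinates of
  all its blocks. Then
  $\sum_k(v^\top X_kv)^2=4\sum_{k\ge1}(v_0^\top v_k)^2\le1$. Thus
  $\sigma\le1$, $R\le2$ and $\tau=n^{1/4}$. For $\ell=|\mathcal Y|$,
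  \[
    \lambda_\ell(S)=\min_{y\in\mathcal Y}|x-y|
    =\Big(2\max\Big\{0,\sum_kx_k\Big\}\Big)^{1/2}.
  \]
  As $n\to\infty$, this variable has variance of order $\tau^2$, and
  its deviation at a fixed level $e^{-\theta}$ has order
  $\tau\theta^{1/4}$. For matrices with independent bounded entries
  $\tau$ can have order $d^{1/4}$, so we do not remove the factor
  $\sqrt\ell$ of~\cite{Mec} in that model.
\end{remark}

Theorem~\ref{thm:1} also gives a collective bound in which $d$ does
not appear.

\begin{cor}\label{cor:1}
  Let $S_0=0$ and $X_k\succeq0$, and let each $m_\ell$ be the smallest
  median. For $\theta\ge1$,
  \[
    \Pr\Big\{\max_\ell|\lambda_\ell(S)-m_\ell|>
    K\big(\sigma\sqrt\theta+R\theta\big)\Big\}\le6\sqrt n\,e^{-\theta}.
  \]
\end{cor}

For a small eigenvalue one wants a relative error, with parameters
that do not see the size of the larger eigenvalues.

\begin{thm}\label{thm:2}
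  Let $S_0=0$, let the $X_k\succeq0$ be integrable, and suppose that
  $s=\lambda_\ell(\E S)>0$. Put $B=(\E S+sI)^{-1/2}$, and let
  $\sigma_\ell,R_\ell$ be the parameters $\sigma,R$ of the matrices
  $BX_kB$. For $\theta\ge1$ put
  $\epsilon=\sigma_\ell\sqrt\theta+R_\ell\theta$. If
  $\epsilon+R_\ell\log\ell\le1/K$, then
  \[
    \Pr\big\{|\lambda_\ell(S)-m_\ell|>K\epsilon\,m_\ell\big\}
    \le2e^{-\theta}.
  \]
\end{thm}

\begin{cor}\label{cor:2}
  Let $S=\sum_k\xi_k\xi_k^\top$, where the $\xi_k$ are i.i.d.,
  $\E\xi_1\xi_1^\top=C$ and $\lambda_\ell(C)>0$. Suppose that
  $\zeta=(C+\lambda_\ell(C)I)^{-1/2}\xi_1$ satisfies
  $|\zeta|^2\le\Lambda$ almost surely and $\E(v^\top\zeta)^4\le L$ for
  all unit vectors $v$. Then for $\theta\ge1$,
  \begin{equation}\label{eq:cov}
    \Pr\left\{|\lambda_\ell(S)-m_\ell|>K\left(\sqrt{\frac{L\theta}{n}}
    +\frac{\Lambda(\theta+\log n)}{n}\right)m_\ell\right\}
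    \le2e^{-\theta},
  \end{equation}
  provided that the expression in the large parentheses is at most
  $1/K$.
\end{cor}

\begin{remark}
  Let $r=\tr(C)/\|C\|$ and
  $\kappa_\ell=\lambda_1(C)/\lambda_\ell(C)$. For Gaussian vectors,
  \cite{Zhu} bounds the relative deviation from $n\lambda_\ell(C)$ by
  \[
    \sqrt{2\theta\kappa_\ell^2(r+1)/n}+2\theta\kappa_\ell r/n
  \]
  with failure probability $2de^{-\theta}$. In Eq.~\eqref{eq:cov}, the
  place of $\kappa_\ell^2(r+1)$ is taken by $L$, for which one may use
  the largest kurtosis $\E(v^\top\xi_1)^4/(v^\top Cv)^2$. Suppose that
  each coordinate of $\xi_1$ in the eigenbasis of $C$ is bounded by a
  constant times its $L^2$ norm. Then one may take $\Lambda$ of order
  $\ell+\sum_{j>\ell}\lambda_j(C)/\lambda_\ell(C)$. This is at most
  $\kappa_\ell r$ and does not involve the $\ell-1$ larger
  eigenvalues.
\end{remark}

\begin{remark}
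  Our bounds are centered at the median, whereas those
  of~\cite{GT,Zhu} and the later relative bounds of~\cite{OR,BS} are
  centered at the population eigenvalue. A bound with that center must
  include the bias, whose relative size is already of order
  $\sqrt{d/n}$ when $C=I$ and $\ell=1$. Jirak and Wahl~\cite{JW}
  obtain finer expansions under a condition on the spectral gaps.
  Eq.~\eqref{eq:cov} shows, with no condition on the gaps, that the
  fluctuation is much smaller than $\sqrt{\Lambda/n}$ when $L$ is
  bounded and $1\ll\Lambda\ll n/\log^2n$. The two kinds of bound can
  be combined, since every interval that contains $\lambda_\ell(S)$
  with probability above $1/2$ contains $m_\ell$.
\end{remark}

\section{Proof}
The plan is to replace $\lambda_\ell$ by a nearby function $F$. An
increment $F(H')-F(H)$ will be bounded by averages over two sets of
eigenvectors, one determined by $H$ alone and the other by $H'$
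alone. This property can take the place of convexity in the entropy
method.

Let $N(H,y)$ be the number of eigenvalues of $H$ greater than $y$, and
let
\[
  \alpha(y)=\min\{1,\max\{0,(1+y)/2\}\},
  \qquad\text{so that }\alpha(y)+\alpha(-y)=1 .
\]
In the first lemma, the right side involves only the eigenvectors of
$H$ in a bounded window, however many eigenvalues lie outside it.

\begin{lem}\label{lem:1}
  Let $H$ and $G=H+D$ be symmetric, with $\|D\|\le1$. Let
  $P=\one_{[-3,4]}(H)$ be the spectral projection of $H$ on
  $[-3,4]$. Then
  \[
    \int_{-4}^4\alpha(y)\big(N(G,y)-N(H,y)\big)\,dy
    \le\tr\big(\alpha(H)PD\big)+\tr(PD^2).
  \]
\end{lem}
\begin{proof}
  Let $P_-$ and $P_+$ be the spectral projections of $H$ on
  $(-\infty,-3)$ and $(4,\infty)$. On the range of $P$, define
  $H_0=PHP$, $D_0=PDP$ and $E=PDP_-DP\succeq0$. For $x$ in the range
  of $P_-$ and $z$ in the range of $P$, we have $x^\top Gx\le-2|x|^2$
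  and $2x^\top Gz=2x^\top Dz\le|x|^2+z^\top Ez$. Hence
  \[
    (x+z)^\top G(x+z)\le-|x|^2+z^\top(H_0+D_0+E)z .
  \]
  These vectors $x+z$ form a subspace of codimension $\tr P_+$. By the
  min-max principle, for $y\ge-1$,
  \[
    N(G,y)\le\tr P_++N(H_0+D_0+E,y).
  \]
  For $-1\le y\le4$ we also have $N(H,y)=\tr P_++N(H_0,y)$. Moreover
  $\alpha(y)=0$ for $y\le-1$, and $N(H_0,y)=0$ for $y\ge4$. So the
  integral in the lemma is at most
  \[
    \int_{-1}^\infty\alpha(y)\big(N(H_0+D_0+E,y)-N(H_0,y)\big)\,dy
    =\tr f(H_0+D_0+E)-\tr f(H_0),
  \]
  where $f(t)=\int_{-\infty}^t\alpha(y)\,dy$.

  Adding $E$ moves no eigenvalue down, and $f$ is $1$-Lipschitz, so
  \[
    \tr f(H_0+D_0+E)\le\tr f(H_0+D_0)+\tr E .
  \]
  Next we use the usual proof of Klein's inequality. Let $(a_i,u_i)$
  and $(b_j,v_j)$ be orthonormal systems of eigenpairs of $H_0$ and
  $H_0+D_0$. Since $\alpha$ is $\frac12$-Lipschitz,
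  \[
    f(b_j)\le f(a_i)+\alpha(a_i)(b_j-a_i)+\tfrac14(b_j-a_i)^2 .
  \]
  Multiplying by $(u_i^\top v_j)^2$ and summing over $i,j$ gives
  \[
    \tr f(H_0+D_0)\le\tr f(H_0)+\tr\big(\alpha(H_0)D_0\big)
    +\tfrac14\tr D_0^2 .
  \]
  Finally, $\tr E+\tr D_0^2=\tr\big(PD(P_-+P)DP\big)\le\tr(PD^2)$.
\end{proof}

The function $F$ is a smoothed quantile of the spectrum, defined by an
estimating equation like that of Huber's estimator~\cite{Hub}.

\begin{lem}\label{lem:2}
  Fix $\ell$ and $T>0$. There are a real function $F$ and Borel
  matrix-valued functions $\rho_1,\dots,\rho_4$ on the symmetric
  matrices, with $\rho_j\succeq0$ and $\tr\rho_j\le1$, such that for
  all $H$ and $H'=H+\Delta$,
  \begin{equation}\label{eq:F}
    |F(H)-\lambda_\ell(H)|\le4T,\qquad|F(H')-F(H)|\le\|\Delta\| .
  \end{equation}
  If $\|\Delta\|\le T/32$, then also
  \begin{equation}\label{eq:inc}
    |F(H')-F(H)|\le g(H,\Delta)+g(H',\Delta),
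  \end{equation}
  where
  \[
    g(H,\Delta)=16\sum_{j=1}^4\Big(\big|\tr(\rho_j(H)\Delta)\big|
    +\frac1T\tr\big(\rho_j(H)\Delta^2\big)\Big).
  \]
\end{lem}
\begin{proof}
  By scaling we may take $T=1$. Put
  \[
    \Phi(H)=\int_{-4}^4N(H,y)\,dy
    =\sum_{j=1}^d\min\{8,\max\{0,\lambda_j(H)+4\}\},
  \]
  and define $F(H)$ as the solution $t$ of
  \[
    \Phi(H-tI)=8\ell-4 .
  \]
  The left side is continuous and nonincreasing in $t$, with range
  $[0,8d]$, so a solution exists. The right side is not a multiple of
  $8$. Thus at a solution some eigenvalue of $H-tI$ lies in $(-4,4)$,
  the left side is strictly decreasing there, and the solution is
  unique.

  The left side is at least $8\ell$ if $\lambda_\ell(H)\ge t+4$, and
  at most $8\ell-8$ if $\lambda_\ell(H)\le t-4$. This gives the first
  part of Eq.~\eqref{eq:F}. The second part holds because $F$ is
  monotone in the semidefinite order and $F(H+tI)=F(H)+t$.

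  With $H^\circ=H-F(H)I$ and the convention $0/0=0$, define
  \begin{align*}
    \rho_1(H)&=\frac{\one_{[-3,4]}(H^\circ)}{\tr\one_{[-3,4]}(H^\circ)},
    &\rho_2(H)&=\alpha(H^\circ)\rho_1(H),\\
    \rho_3(H)&=\frac{\one_{[-4,3]}(H^\circ)}{\tr\one_{[-4,3]}(H^\circ)},
    &\rho_4(H)&=\alpha(-H^\circ)\rho_3(H).
  \end{align*}
  Eq.~\eqref{eq:inc} is unchanged if we swap $H$ and $H'$ or add the
  same multiple of $I$ to both. So we may assume that $F(H)=0$ and
  $\delta=F(H')\in(0,1/32]$. Put
  \[
    G=H'-\delta I,\quad D=G-H=\Delta-\delta I,\quad
    P=\one_{[-3,4]}(H),\quad Q=\one_{[-4,3]}(G).
  \]
  Then $\|D\|\le1/16$ and $\Phi(G)=\Phi(H)=8\ell-4$.

  Apply Lemma~\ref{lem:1} to the pair $(H,G)$ and to the pair
  $(-G,-H)$, whose difference is also $D$. After the substitution
  $y\mapsto-y$, the second integral becomes
  $\int_{-4}^4\alpha(-y)(N(G,y)-N(H,y))\,dy$. The two integrals
  therefore add up to $\Phi(G)-\Phi(H)=0$, and
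  \[
    0\le\tr\big(\alpha(H)PD\big)+\tr\big(\alpha(-G)QD\big)
    +\tr\big((P+Q)D^2\big).
  \]
  Let $\omega=\tr(\alpha(H)P)+\tr(\alpha(-G)Q)$. Since
  $D^2\preceq2\Delta^2+2\delta^2I$, we get
  \begin{equation}\label{eq:omega}
    \begin{split}
    \delta\omega\le{}&\tr\big(\alpha(H)P\Delta\big)
    +\tr\big(\alpha(-G)Q\Delta\big)\\
    &+2\tr\big((P+Q)\Delta^2\big)+2\delta^2\tr(P+Q).
    \end{split}
  \end{equation}

  We claim that
  \begin{equation}\label{eq:rank}
    \tr P\le4\omega,\qquad\tr Q\le4\omega,\qquad\omega>0 .
  \end{equation}
  Let $\lambda_j(H)\in[-3,4]$. If $\lambda_j(H)\ge-1/2$, the index $j$
  contributes at least $1/4$ to the first trace in $\omega$.
  Otherwise Weyl's inequality puts $\lambda_j(G)$ in $[-4,0]$, and $j$
  contributes at least $1/2$ to the second trace. This proves the
  bound on $\tr P$. The same argument for $(-G,-H)$ bounds $\tr Q$.

  If $\omega=0$, then $P=Q=0$. So $H$ has no eigenvalue in $[-3,4]$
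  and $G$ has none in $[-4,3]$. By Weyl's inequality, $N(H,0)$ and
  $N(G,0)$ are the same integer $p$. Then $N(G,y)\le p\le N(H,y)$ on
  $[-4,4]$, so $\Phi(G)\le8p\le\Phi(H)$. This contradicts
  $\Phi(G)=\Phi(H)=8\ell-4$, and Eq.~\eqref{eq:rank} is proved.

  The last term of Eq.~\eqref{eq:omega} is now at most
  $16\delta^2\omega\le\delta\omega/2$. Move it to the left, divide by
  $\omega/2$, and use Eq.~\eqref{eq:rank} again. The result is
  \begin{align*}
    \delta\le{}&8\big|\tr(\rho_2(H)\Delta)\big|
    +8\big|\tr(\rho_4(H')\Delta)\big|\\
    &+16\tr\big(\rho_1(H)\Delta^2\big)+16\tr\big(\rho_3(H')\Delta^2\big),
  \end{align*}
  which implies Eq.~\eqref{eq:inc}.
\end{proof}

The next lemma is a variant of the exponential Efron--Stein inequality
of Boucheron, Lugosi and Massart; see~\cite[Chapter~6]{BLM}. It allows
an increment to be charged to either of its endpoints. Write
$X=(X_1,\dots,X_n)$, let $X'$ be an independent copy of $X$, and let
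$X^{(k)}$ be $X$ with $X_k$ replaced by $X_k'$.

\begin{lem}\label{lem:3}
  Let $Z$ be a bounded function of $X$, and let $Z_k$ be the same
  function of $X^{(k)}$. Suppose that $\beta>0$ and bounded functions
  $h_k\ge0$ satisfy
  \[
    |Z-Z_k|\le\beta,\qquad
    (Z-Z_k)^2\le h_k(X,X_k')+h_k(X^{(k)},X_k).
  \]
  Put $V=\E[\sum_kh_k(X,X_k')\mid X]$, and let $w\ge0$ satisfy
  $\log\E e^{V/\beta^2}\le w^2/\beta^2$. Then for $\theta>0$,
  \[
    \Pr\big\{|Z-\E Z|>5w\sqrt\theta+6\beta\theta\big\}\le2e^{-\theta}.
  \]
\end{lem}
\begin{proof}
  Let $\Ent Y=\E Y\log Y-\E Y\log\E Y$, and let $|u|\le1/(3\beta)$. By
  Jensen's inequality, $\Ent Y$ is at most the covariance of $Y$ and
  $\log Y$. We use this in each coordinate, after the subadditivity of
  entropy~\cite[Chapter~4]{BLM}:
  \begin{align*}
    \Ent e^{uZ}
    &\le\frac12\sum_k\E\big[u(Z-Z_k)(e^{uZ}-e^{uZ_k})\big]\\
    &\le\frac{u^2}2\sum_k\E\big[(Z-Z_k)^2\max\{e^{uZ},e^{uZ_k}\}\big]\\
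    &\le u^2\sum_k\E\big[h_k(X,X_k')\max\{e^{uZ},e^{uZ_k}\}\big]
    \le3u^2\,\E\big[Ve^{uZ}\big].
  \end{align*}
  The third step uses the exchangeability of $X_k$ and $X_k'$, and the
  last uses $|u(Z-Z_k)|\le1$. The duality formula for entropy gives
  \[
    \E\big[Ve^{uZ}\big]
    \le\beta^2\big(\Ent e^{uZ}+\E e^{uZ}\log\E e^{V/\beta^2}\big)
    \le\beta^2\Ent e^{uZ}+w^2\,\E e^{uZ}.
  \]
  Since $3u^2\beta^2\le1/3$, we obtain
  $\Ent e^{uZ}\le\frac92w^2u^2\,\E e^{uZ}$. Equivalently, the
  derivative of $u^{-1}\log\E e^{uZ}$ is at most $\frac92w^2$.
  Integrating from $0$ gives
  \[
    \log\E e^{u(Z-\E Z)}\le\tfrac92w^2u^2
    \qquad\text{for }|u|\le1/(3\beta).
  \]
  Markov's inequality with
  $|u|=\min\{\sqrt{2\theta}/(3w),1/(3\beta)\}$ finishes the proof.
\end{proof}

Lemmas~\ref{lem:2} and~\ref{lem:3} settle the case of bounded
summands. To pass to the median we use the following fact: if
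$\Pr\{|Y-a|>t\}<1/2$, then every median of $Y$ lies within $t$ of $a$.

\begin{lem}\label{lem:4}
  Suppose that $\|X_k\|\le b$ for all $k$, where $b>0$. Then for
  $\theta\ge1$,
  \[
    \Pr\Big\{|\lambda_\ell(S)-m_\ell|>
    K\big(\sigma\sqrt\theta+\tau\theta^{1/4}+b\theta\big)\Big\}
    \le e^{-\theta},
  \]
  and $\Var\lambda_\ell(S)\le K(\sigma^2+\tau^2+b^2)$. If the $X_k$
  are all positive semidefinite or all diagonal, the terms with $\tau$
  can be omitted.
\end{lem}
\begin{proof}
  Take $T=64b+\tau\theta^{1/4}$ in Lemma~\ref{lem:2}, and let
  $Z=F(S)$. Replacing $X_k$ by $X_k'$ changes $S$ by
  $\Delta_k=X_k'-X_k$, and $\|\Delta_k\|\le2b\le T/32$. The function
  $g$ is even in its second argument. So the two conditions on
  $Z-Z_k$ in Lemma~\ref{lem:3} hold for any $\beta\ge2b$, with
  \[
    h_k(X,X_k')=2g(S,\Delta_k)^2 .
  \]
  Define
  \[
    U(X)=\sup_{|v|=|z|=1}\sum_k\Big((v^\top X_kv)^2+T^{-2}|X_kz|^4\Big),
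    \qquad\E U=\sigma^2+\tau^4/T^2 .
  \]
  A matrix $\rho\succeq0$ with $\tr\rho\le1$ is a convex combination
  of $0$ and matrices $vv^\top$ with $|v|=1$. By convexity,
  \[
    \sum_k\Big(\big(\tr(\rho X_k)\big)^2
    +T^{-2}\big(\tr(\rho X_k^2)\big)^2\Big)\le U(X),
  \]
  and likewise for $X'$. The matrices $\rho_j(S)$ do not depend on
  $k$, and $\Delta_k^2\preceq2X_k^2+2(X_k')^2$. Hence
  $\sum_kh_k(X,X_k')\le K_0(U(X)+U(X'))$ for a universal $K_0\ge2$,
  and so $V\le K_0(U+\E U)$.

  The variable $Y=U/(2b^2)$ is a supremum of sums of independent terms
  with values in $[0,1]$. It is therefore self-bounding, and
  $\log\E e^{Y}\le(e-1)\E Y$ by~\cite[Theorem~6.12]{BLM}. Thus
  Lemma~\ref{lem:3} applies with $\beta^2=2K_0b^2$ and
  $w^2=eK_0\E U$. Our choice of $T$ gives
  $w\sqrt\theta\le K(\sigma\sqrt\theta+\tau\theta^{1/4})$. Use
  Lemma~\ref{lem:3} with $\theta+1$ in place of $\theta$, and recall
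  that $|\lambda_\ell(S)-Z|\le4T$. This gives
  \[
    \Pr\Big\{|\lambda_\ell(S)-\E Z|>
    K\big(\sigma\sqrt\theta+\tau\theta^{1/4}+b\theta\big)\Big\}
    \le e^{-\theta}<\tfrac12 .
  \]
  After doubling $K$ we may replace $\E Z$ by $m_\ell$, which does not
  depend on $\theta$. Integrating the tail gives the variance bound.

  If $0\preceq X_k\preceq bI$, then $|X_kv|^2\le b\,v^\top X_kv$. If
  the $X_k$ are diagonal, Jensen's inequality gives
  $\sum_k|X_kv|^4\le b^2\max_j\sum_k(X_k)_{jj}^2$ for $|v|=1$. In both
  cases $\tau^2\le b\sigma$. Hence $\tau^2\le\sigma^2+b^2$ and
  $\tau\theta^{1/4}\le\sigma\sqrt\theta+b$.
\end{proof}

Unbounded summands are handled by truncation, as in~\cite{Ada}.

\begin{lem}\label{lem:5}
  Let $r_k=\|X_k\|\one\{\|X_k\|>b\}$. If $b=2\sigma\in(0,\infty)$,
  then $\E(\sum_kr_k)^2\le6\sigma^2$. If $b=2R\in(0,\infty)$, then
  $\E\sum_kr_k\le2R$ and $\Pr\{\sum_kr_k>R(2+\theta)\}\le e^{-\theta}$.
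\end{lem}
\begin{proof}
  Let $M=\max_k\|X_k\|$. We have $\E M^2\le\sigma^2$ and, in the
  second case, $\E e^{M/R}\le2$. So $\Pr\{M>b\}\le1/2$ in both
  cases. By independence, for $t\ge0$,
  \[
    \sum_k\Pr\{r_k>t\}\le-\log\big(1-\Pr\{\max_kr_k>t\}\big)
    \le2\Pr\{M>t\}.
  \]
  Hence $\sum_k\E\psi(r_k)\le2\,\E\psi(M)$ for every smooth increasing
  $\psi$ on $[0,\infty)$ with $\psi(0)=0$. The choices $\psi(t)=t$ and
  $\psi(t)=t^2$ give the first claim. The choice $\psi(t)=e^{t/R}-1$
  gives $\E\sum_kr_k\le2R$ and $\E\exp(\sum_kr_k/R)\le e^2$. Markov's
  inequality gives the last claim.
\end{proof}

The main results now follow.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
  If $\sigma=0$ or $R=0$, then $S$ is deterministic. A bound with an
  infinite parameter is trivial. In the remaining cases let
  $\bar X_k=X_k\one\{\|X_k\|\le b\}$ and
  $\bar S=S_0+\sum_k\bar X_k$. Truncation does not increase $\sigma$
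  or $\tau$, and it keeps a matrix positive semidefinite or
  diagonal. By Weyl's inequality,
  \[
    |\lambda_\ell(S)-\lambda_\ell(\bar S)|\le\sum_kr_k .
  \]
  With $b=2\sigma$, Lemma~\ref{lem:4} for $\bar S$ and
  Lemma~\ref{lem:5} give Eqs.~\eqref{eq:var} and~\eqref{eq:var2}. With
  $b=2R$, we use both lemmas at $\theta+1$. This gives
  Eqs.~\eqref{eq:tail} and~\eqref{eq:tail2} centered at a median of
  $\lambda_\ell(\bar S)$. Since $e^{-\theta}<1/2$, we may move the
  center to $m_\ell$ by doubling $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
  Let $t$ be the threshold in Eq.~\eqref{eq:tail}. We may assume that
  $0<\sigma\le t<\infty$. The smallest medians are nonincreasing in
  $\ell$, and the inequalities of Markov and Cauchy--Schwarz give
  \[
    0\le m_\ell\le2\,\E\lambda_1(S)\le2\sqrt n\,\sigma .
  \]
  Group the indices by the value of $\lfloor m_\ell/t\rfloor$. There
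  are at most $3\sqrt n$ groups, each consisting of consecutive
  indices. Apply Eq.~\eqref{eq:tail} to the first and last index of
  each group. If none of these eigenvalues deviates by more than $t$,
  then monotonicity in $\ell$ gives $|\lambda_\ell(S)-m_\ell|\le2t$
  for all $\ell$.
\end{proof}

For Theorem~\ref{thm:2} we rescale by a congruence, a device also used
in~\cite{OR,BS}. We need the intrinsic matrix Bernstein
inequality~\cite[Theorem~7.3.1]{Tro15}. Let $Z_k$ be independent
centered matrices with $\|Z_k\|\le b$. Let
$V_1\succeq\sum_k\E Z_kZ_k^\top$, $V_2\succeq\sum_k\E Z_k^\top Z_k$
and $\nu=\max\{\|V_1\|,\|V_2\|\}$. Then for $t\ge\sqrt\nu+b/3$,
\begin{equation}\label{eq:bern}
  \Pr\Big\{\Big\|\sum_kZ_k\Big\|\ge t\Big\}
  \le\frac{4(\tr V_1+\tr V_2)}{\nu}
  \exp\Big(-\frac{t^2}{2\nu+2bt/3}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
  Write $A=\E S$, $Y_k=BX_kB$ and $W=B(S+sI)B$. Then
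  $\sum_k\E Y_k\preceq I$ and $W-I=\sum_k(Y_k-\E Y_k)$. Let $\Pi$ be
  the projection on the span of $\ell$ leading eigenvectors of $A$. We
  first show that the event
  \[
    \Omega=\big\{\|(W-I)\Pi\|\le1/12\big\}
  \]
  has probability at least $1-e^{-\theta}$.

  Truncate $Y_k$ at norm $b=2R_\ell$ to get $\bar Y_k$, and put
  $Z_k=(\bar Y_k-\E\bar Y_k)\Pi$. Then $\|Z_k\|\le b$ and
  $\sum_k\E\bar Y_k^2\preceq bI$. In Eq.~\eqref{eq:bern} we may take
  $V_1=\sum_k\E\bar Y_k\Pi\bar Y_k$ and $V_2=b\Pi$. Both have trace at
  most $b\ell$, and $\nu=b$. By hypothesis
  $R_\ell(\theta+\log\ell)\le1/K$, so for $K$ large enough,
  \[
    \Pr\Big\{\Big\|\sum_kZ_k\Big\|\ge1/24\Big\}\le e^{-\theta-1}.
  \]
  By Lemma~\ref{lem:5} for the $Y_k$, the difference between
  $(W-I)\Pi$ and $\sum_kZ_k$ has norm at most
  $R_\ell(5+\theta)\le1/24$, except with probability
  $e^{-\theta-1}$. This proves the bound on $\Pr\Omega$.

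  Suppose that $\Omega$ holds. Split a unit vector as $v=x+z$ with
  $x=\Pi v$. On the kernel of $\Pi$ we have $A\preceq sI$, so
  $z^\top Wz\ge s\,z^\top B^2z\ge|z|^2/2$. Thus
  \[
    v^\top Wv=|x|^2+(x+2z)^\top(W-I)x+z^\top Wz
    \ge\frac12-\frac3{12}=\frac14 ,
  \]
  which means that
  \begin{equation}\label{eq:order}
    A+sI\preceq4(S+sI).
  \end{equation}
  The matrix $B$ commutes with $\Pi$. So for $x$ in the range of $\Pi$
  we also have
  \[
    x^\top(S+sI)x\ge\tfrac{11}{12}\,x^\top(A+sI)x\ge\tfrac{11}6s|x|^2 .
  \]
  Hence $\lambda_\ell(S)\ge5s/6$ on $\Omega$. Since $\Pr\Omega>1/2$,
  it follows that $m_\ell\ge5s/6$.

  Now consider
  \[
    B(S-m_\ell I)B=-m_\ell B^2+\sum_kY_k .
  \]
  By Sylvester's law of inertia, its $\ell$-th eigenvalue has the same
  sign as $\lambda_\ell(S)-m_\ell$, and so has $0$ as a median. Apply
  Theorem~\ref{thm:1} with deterministic part $-m_\ell B^2$. With
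  probability at least $1-e^{-\theta}$, this eigenvalue lies in
  $[-t,t]$, where $t=K_1\epsilon$ and $K_1$ is the constant in
  Eq.~\eqref{eq:tail}. By Sylvester's law again, on that event
  \[
    \lambda_\ell\big(S-t(A+sI)\big)\le m_\ell
    \le\lambda_\ell\big(S+t(A+sI)\big).
  \]
  For $K$ large enough the hypothesis gives $t\le1/8$. If $\Omega$
  also holds, Eq.~\eqref{eq:order} then yields
  $|\lambda_\ell(S)-m_\ell|\le4t(\lambda_\ell(S)+s)$. Therefore
  \[
    |\lambda_\ell(S)-m_\ell|\le8t(m_\ell+s)\le18\,t\,m_\ell
  \]
  with probability at least $1-2e^{-\theta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
  Here $BX_kB=\zeta_k\zeta_k^\top/n$, where the $\zeta_k$ are
  independent copies of $\zeta$. So $R_\ell\le2\Lambda/n$. Also
  $\ell/2\le\E|\zeta|^2\le\Lambda\le n/K$, which gives $n\ge2$ and
  $\ell\le n$. The theorem of Gu\'edon and Rudelson~\cite{GR} on
  empirical moments, for the exponent $4$ and the Euclidean ball,
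  states that
  \[
    \E\sup_{|v|\le1}\Big|\frac1n\sum_k(v^\top\zeta_k)^4
    -\E(v^\top\zeta)^4\Big|\le a+\sqrt{aL},\qquad
    a=\frac{K\log n}{n}\,\E\max_k|\zeta_k|^4 .
  \]
  Hence $\sigma_\ell^2\le K(L/n+\Lambda^2n^{-2}\log n)$, and
  \[
    \sigma_\ell\sqrt\theta+R_\ell(\theta+\log\ell)
    \le K\left(\sqrt{\frac{L\theta}n}
    +\frac{\Lambda(\theta+\log n)}n\right).
  \]
  Theorem~\ref{thm:2} now gives Eq.~\eqref{eq:cov}.
\end{proof}

\end{document}
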